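# Divide-and-Conquer Matrix Factorization without Model Assumptions

Claude

*Autonomous unpublished manuscript*

## Abstract

A large matrix can be factored by factoring a few of its column blocks and combining the results. Existing guarantees for this strategy assume a nearly low-rank matrix, randomly placed observations or outliers, and a base algorithm with its own recovery theorem. We remove all three assumptions and determine how wide the blocks must then be.

Consider any matrix, any observation pattern of density $p$, and any base algorithm that returns bounded rank-$r$ fits. Blocks of $O(r/(p\epsilon^2))$ columns yield a fit of rank $O(r/\epsilon^2)$ to the entire matrix whose loss is within $\epsilon$ of the loss on the blocks. For the absolute loss, this width is optimal up to a constant.

If the rank must remain $r$, the answer becomes quadratic. About $r^2/(p\epsilon^2)$ columns suffice, and $r^{2-o(1)}/p$ are necessary for least-squares completion of bounded matrices, whatever the algorithm. Principal component analysis has no such obstruction. It arises because missing entries allow a regression to run the decoder of a locally decodable code.

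## 1 Introduction

Dividing a dataset is attractive because it lets a practitioner keep an algorithm that already works at small scale. The algorithm is run on manageable pieces, and its outputs are merged. The danger is that the pieces may have a structure that the whole lacks. Each piece can admit an excellent simple model even though no simple model fits the full data.

One can exclude this danger by assuming that the data were generated from a simple model. Mackey, Talwalkar and Jordan [1] took this route in their Divide-Factor-Combine (DFC) framework for matrix completion and robust factorization. For a square, $\mu$-incoherent matrix of rank $r$, observed uniformly at rate $p$, they showed that blocks of order $\mu^2r^2\log^2(n)/(p\epsilon^2)$ columns preserve the guarantees of nuclear norm minimization. They closed by asking how DFC behaves with base algorithms that have no guarantees.

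We answer this question with no generative model at all. We ask when the loss that a base algorithm happens to attain on random blocks can be attained on the whole matrix. The answer depends on whether the rank may grow.

- **Linear blocks suffice if the rank may grow by a factor depending only on the accuracy** (Thm. 2). The bound contains no coherence, condition number or logarithm. For the absolute loss it is optimal in the rank, the density and the accuracy (Prop. 5).
- **Quadratic blocks suffice with no growth in rank** (Thm. 4).
- **Quadratic blocks are then necessary** (Thm. 6). There are bounded completion problems whose random blocks of $r^{2-\eta}/p$ columns have better rank-$r$ fits than the full matrix has, even at a slightly larger rank. The lower bound extends to every algorithm that reads this many columns.

Under incoherence and uniform sampling, the optimal sample complexity of completion is now known [2, 3], and it can be applied block by block. Distribution-free results [4, 5] bound the number of *entries* that a centralized learner needs. Additive approximations with enlarged rank are also known for algorithms that read the entire matrix [6]. None of these transfers the performance of an arbitrary algorithm from blocks to the whole.

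For sampled *columns*, the excess loss of principal component analysis is $O(\sqrt{r/l})$ with $l$ columns [7]. Bounds with a factor $r/\sqrt l$ are known for general coding schemes on fully observed vectors [8] and for multitask representation learning [9]. These are the closest precedents for Thm. 4. Theorem 6 shows that, once entries are missing, the difference between these two rates is real. Subsampling of dense constraint satisfaction problems [10, 11] is understood for fixed alphabets [12, 13]. Here the alphabet is $\mathbb R^r$, and the dependence on $r$ is the question.

Sec. 2 defines the problem and the algorithms, and Sec. 3 outlines the analysis. Secs. 4 and 5 state the upper and lower bounds, and Sec. 6 concludes. The main proofs are in the appendices.

**Notation.** We write $L^{(j)}$ for the $j$th column of $L$, $P_U$ for the orthogonal projection onto a subspace $U$, and $\|\cdot\|_F$ for the Frobenius (Hilbert–Schmidt) norm. The symbol $\operatorname{avg}$ denotes a uniform average. The letters $C,c$ denote positive absolute constants, and $A\lesssim B$ means $A\le CB$.

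## 2 The Divide-Factor-Combine Framework

### 2.1 Matrix Factorization with Arbitrary Data

Let $\Omega\subseteq[m]\times[n]$ be any nonempty set. Write $p=|\Omega|/(mn)$ for its density and $\Omega_j$ for its rows in column $j$. Each position in $\Omega$ carries a loss $\ell_{ij}$. We consider two settings.

- **Matrix completion (MC).** Here $\ell_{ij}(x)=\operatorname{dist}(x,I_{ij})^2$ for a closed interval $I_{ij}\subseteq[-1,1]$. A revealed entry has $I_{ij}=\{M_{ij}\}$. A missing entry may be omitted from $\Omega$, or included with $I_{ij}=[-1,1]$. The second choice is a penalized form of the entrywise constraint in the spikiness model of [14, 1].
- **Robust factorization (RMF).** Here $\ell_{ij}(x)=|x-M_{ij}|$, with $M_{ij}$ of any magnitude. Our upper bounds use only that this loss is convex and 1-Lipschitz.

The risks of a column and of a matrix are
$$R_j(x)=\frac1{pm}\sum_{i\in\Omega_j}\ell_{ij}(x_i),\qquad R(L)=\operatorname*{avg}_{j\in[n]}R_j(L^{(j)})=\operatorname*{avg}_{(i,j)\in\Omega}\ell_{ij}(L_{ij}).$$
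Let $R^*$ be the least risk of a matrix of rank at most $r$ with entries in $[-1,1]$.

A *block* $S=(j_1,\dots,j_l)$ consists of $l$ independent uniform columns. A *base algorithm* is any rule, possibly randomized, that maps a block to a matrix $\hat C\in[-1,1]^{m\times l}$ of rank at most $r$. Its block risk is
$$R_{\rm blk}=\mathbb E\operatorname*{avg}_{a\le l}R_{j_a}(\hat C^{(a)}).$$
A base algorithm that minimizes the risk on its block has $R_{\rm blk}\le R^*$.

### 2.2 Two Combination Rules

We first normalize the output of the base algorithm. Put $\Gamma=\sqrt{2r}$.

**Lemma 1 (Balanced Factors).** *Every output of a base algorithm can be written as $\hat C=UV^\top$, where $U$ and $V$ have $r$ columns, the rows of $U$ have norm at most $1$, the rows of $V$ have norm at most $\Gamma$, and $U^\top U\preceq(m/r)I$.*

*Proof.* John's theorem gives $\hat C=U_0V_0^\top$ with row norms at most $1$ and $\sqrt r$ respectively [15]. Let $A=I+(r/m)U_0^\top U_0$, $U=U_0A^{-1/2}$ and $V=V_0A^{1/2}$. The claims about $U$ follow from the definition of $A$. A row $v$ of $V_0$ becomes a row of squared norm $\|v\|^2+(r/m)\|U_0v\|^2\le2r$. ∎

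Our main algorithm, **DFC-Pool**, has parameters $l,t,k$, where $t$ divides $k$.

- **(D step)** Draw $t$ independent blocks of $l$ columns.
- **(F step)** Run the base algorithm on the blocks in parallel, obtaining balanced left factors $U_1,\dots,U_t$.
- **(C step)** From each $U_b$ form $k/t$ vectors $U_bg$, with independent standard Gaussian $g$. For every $j\in[n]$, let $\hat L^{(j)}$ minimize $R_j$ over the span of these $k$ vectors.

The second algorithm, **DFC-Single**, factors one block and minimizes each $R_j$ over the column space of its left factor $U$. Its output has rank at most $r$.

These algorithms correspond to the random projection and column projection variants in [1]. The main change is that our C step regresses the observations, whereas theirs projects the block estimates.

### 2.3 Running Time

With $l=O(r/(p\epsilon^2))$, each call to the base algorithm sees $O(mr/\epsilon^2)$ observations in expectation, regardless of $n$ and $p$. The C step consists of $n$ independent convex regressions in $k$ variables. Using an approximate John ellipsoid in Lem. 1 changes only the constants.

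## 3 Roadmap of Theoretical Analysis

The following simplified statement summarizes our results for completion.

**Prototype Bound.** *Fix $p$, and consider MC with $\epsilon$ a sufficiently small inverse power of $\log r$. To guarantee $R(\hat L)\le R_{\rm blk}+\epsilon$ in expectation:*

- *blocks of $r\operatorname{polylog}(r)$ columns suffice if $\hat L$ may have rank $O(r/\epsilon)$;*
- *blocks of $r^2\operatorname{polylog}(r)$ columns suffice if $\hat L$ must have rank $r$;*
- *blocks of $r^{1.99}$ columns do not suffice if $\hat L$ must have rank at most $(1+\epsilon)r$.*

The proofs have three ingredients.

1. *Convexify the base algorithm.* One block's subspace may overfit badly. We average over the block to obtain a convex set of predictions. The optimality conditions for this set involve fixed vectors, and these generalize from $O(r)$ columns. Maurey's sampling argument [16] then restores low rank.
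2. *Remove the row dimension.* At accuracy $\eta$, the risk of a subspace is determined by about $r/\eta^2$ sampled rows, and hence by $r^2/\eta^2$ parameters. This is the sampling idea of [10, 11], applied at every scale of a chaining argument.
3. *Store bits in a subspace.* We build subspaces that hold nearly $r^2$ bits, and incomplete columns that each retrieve one bit. The main difficulty is to prove that no subspace of the same dimension can answer both ways.

## 4 Master Theorems

### 4.1 Linear Blocks

**Theorem 2 (Pooling Master Theorem).** *Let $\tau^2=4r/k+2\min(r,1/p)/t$. For every instance and every base algorithm, the output of DFC-Pool has rank at most $k$ and satisfies*
$$\text{RMF:}\quad \mathbb E R(\hat L)\le R_{\rm blk}+4\sqrt{\frac r{pl}}+\tau,\qquad\quad
\text{MC:}\quad \mathbb E R(\hat L)\le\Big(\sqrt{R_{\rm blk}}+8\sqrt{\frac r{pl}}\Big)^2+\tau^2 .$$

The proof is in App. A. Substituting parameters, and using $R_{\rm blk}\le4$ for MC, gives the following.

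**Corollary 3 (Consequences for MC and RMF).** *For $\epsilon\in(0,1]$, DFC-Pool attains $\mathbb ER(\hat L)\le R_{\rm blk}+\epsilon$ with $l=O(r/(p\epsilon^2))$ and*

- *$k=O(r/\epsilon)$ and $t=O(\min(r,1/p)/\epsilon)$ for MC;*
- *$k=O(r/\epsilon^2)$ and $t=O(\min(r,1/p)/\epsilon^2)$ for RMF.*

The base algorithm may stop at a local minimum, and different blocks may return unrelated subspaces. For fixed $p$ and $\epsilon$, the F step reads only $O(r)$ columns in total.

### 4.2 Quadratic Blocks

**Theorem 4 (Rank-Preserving Master Theorem).** *For every MC or RMF instance and every base algorithm, the output of DFC-Single satisfies*
$$\mathbb ER(\hat L)\le R_{\rm blk}+\frac{Cr\log^3(2rl/p)}{\sqrt{pl}}.$$

The proof is in App. B. Thus $r^2/(p\epsilon^2)$ columns suffice, up to logarithms that do not involve $m$ or $n$.

**Remark.** Both theorems bound the additive excess loss on $\Omega$. They do not replace the recovery guarantees of [1], since for arbitrary $\Omega$ the unobserved entries need not be identifiable.

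## 5 Lower Bounds

### 5.1 Optimality of the Linear Width

No growth in rank can improve the term $\sqrt{r/(pl)}$ for RMF.

**Proposition 5 (Necessity of Linear Blocks).** *Let $p\in(0,1]$ be rational, let $r$ divide $l$, and suppose $pl\ge r$. For every $k$ there are an RMF instance of density $p$ and a base algorithm such that every matrix $L$ of rank at most $k$ has*
$$R(L)\ge R_{\rm blk}+\tfrac14\sqrt{r/(pl)}.$$

The proof is in App. C.

### 5.2 The Cost of Preserving the Rank

**Theorem 6 (Necessity of Quadratic Blocks).** *For every $\eta\in(0,1)$ there is a constant $c_\eta$ such that the following holds for infinitely many $r$. Let $\epsilon=(\log r)^{-c_\eta}$, let $1/p\le r^{\log r}$ be an integer, and let $l\le r^{2-\eta}/p$.*

1. *There are an MC instance of density $p$ and a base algorithm on blocks of $l$ columns such that every real matrix $L$ of rank at most $(1+\epsilon)r$ has $R(L)\ge R_{\rm blk}+\epsilon$.*
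2. *Suppose an algorithm adaptively reads $l$ columns and returns a subspace of dimension at most $(1+\epsilon)r$. On some MC instance of density $p$, the best matrix with columns in this subspace has expected risk at least $R^*+\epsilon$.*

*In these instances every interval $I_{ij}$ is either a point or $[-1,1]$.*

The proof is in App. D. The first claim rules out every combination rule, including rules that see all the data and have unlimited time. Together with Thm. 4, it shows that the best exponent in a bound of the form $l=r^\alpha\operatorname{poly}(\log r,1/\epsilon)$ is $\alpha=2$. By Cor. 3, the exponent falls to $1$ when the rank may grow by a factor $O(1/\epsilon)$.

A connection between locally decodable codes and the failure of uniform convergence was found by Briët, Dvir and Gopi [17]. Our construction also borrows the line decoder for Reed–Muller codes [18], the linear relaxation of parity checks [19], and the random wire signs of garbled circuits [20]. The new task is to realize the decoder by a least-squares problem and to control all competing subspaces.

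## 6 Conclusions

Divide-and-conquer factorization does not need a low-rank model, a random observation pattern or a provably correct base algorithm. Pooling the block subspaces transfers their fit to the whole matrix at linear block width. Preserving the rank raises the necessary width from linear to essentially quadratic.

Three questions remain. First, where between the rank factors $1+\epsilon$ and $1/\epsilon$ does the transition occur? Second, does a quadratic lower bound hold at constant accuracy? Our $\epsilon$ is an inverse power of $\log r$ with a large exponent. Third, does it hold for RMF, or for MC with no penalty on missing entries? Our construction uses the knowledge that these entries lie in $[-1,1]$.

## A Proof of Theorem 2: Pooling Master Theorem

We use symmetrization, Rademacher contraction, Dudley's entropy bound and the dual Sudakov inequality in their standard forms [21].

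### A.1 A Convex Comparator

Let $U$ be the balanced left factor obtained from a random block $S$. Define
$$Z=\{\mathbb E[Uv]:\ v\text{ is a random vector with }\|v\|\le\Gamma\},$$
where $v$ may depend on $S$ and on the randomness of the base algorithm. The set $Z\subset\mathbb R^m$ is symmetric, convex and compact. Its support function is $h(y)=\Gamma\,\mathbb E\|U^\top y\|$.

Let $x_j$ minimize $R_j$ over $Z$, and let $X$ have columns $x_j$. By optimality, there is a subgradient $y_j$ of $R_j$ at $x_j$ with $\langle y_j,x_j\rangle=-h(y_j)$. The vectors $x_j$ and $y_j$ are deterministic. For a column $j=j_a$ of the block, convexity and Lem. 1 give
$$R_j(\hat C^{(a)})\ge R_j(x_j)+h(y_j)-\Gamma\|U^\top y_j\|.$$
Averaging over $a$ and taking expectations,
$$R(X)-R_{\rm blk}\le\Gamma\,\mathbb E\Big[\operatorname*{avg}_{j\in S}\|U^\top y_j\|-\operatorname*{avg}_{j\in[n]}\|U^\top y_j\|\Big].\tag{1}$$

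For standard Gaussian $g$ we have $\|U^\top y\|=\sqrt{\pi/2}\,\mathbb E_g|\langle Ug,y\rangle|$ and $\mathbb E_g\|Ug\|\le\sqrt m$. The bracket in (1) is therefore at most $\sqrt{\pi m/2}$ times
$$\sup_{\|f\|\le1}\Big(\operatorname*{avg}_{j\in S}|\langle f,y_j\rangle|-\operatorname*{avg}_{j\in[n]}|\langle f,y_j\rangle|\Big).$$
By symmetrization and contraction, this supremum has expectation at most $2(\operatorname{avg}_j\|y_j\|^2/l)^{1/2}$. Hence
$$R(X)\le R_{\rm blk}+4\sqrt{r/l}\;\big(m\operatorname{avg}_j\|y_j\|^2\big)^{1/2}.\tag{2}$$

The quantity $m\operatorname{avg}_j\|y_j\|^2$ equals $1/p$ times the mean squared subgradient of the losses on $\Omega$. It is at most $1/p$ for RMF and equals $4R(X)/p$ for MC. Thus (2) gives
$$\text{RMF: } R(X)\le R_{\rm blk}+4\sqrt{\frac r{pl}},\qquad \text{MC: } \sqrt{R(X)}\le\sqrt{R_{\rm blk}}+8\sqrt{\frac r{pl}}.$$

### A.2 Sampling the Comparator

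Write $x_j=\mathbb E[Uv_j]$, and let $v_{jb}$ be the value of $v_j$ on the $b$th block. Let $U_{b(a)}g_a$, for $a\le k$, be the vectors of the C step. The matrix with columns
$$\tilde L^{(j)}=\frac1k\sum_{a=1}^k\langle g_a,v_{jb(a)}\rangle\,U_{b(a)}g_a$$
is feasible for the C step and has mean $X$.

For fixed $u$ and $v$, the product $\langle g,u\rangle\langle g,v\rangle$ has variance at most $2\|u\|^2\|v\|^2$. Given the blocks, each entry of $\tilde L$ thus has variance at most $4r/k$.

The conditional mean of $\tilde L^{(j)}$ is an average of $t$ independent copies of $Uv_j$. By Lem. 1, each entry of $Uv_j$ has square at most $2r$, and $\|Uv_j\|^2\le2m$. The mean square of these entries over $\Omega$ is therefore at most $2\min(r,1/p)$. It follows that
$$\operatorname*{avg}_{(i,j)\in\Omega}\mathbb E(\tilde L_{ij}-X_{ij})^2\le\tau^2 .$$
For RMF, the Lipschitz property gives $\mathbb ER(\tilde L)\le R(X)+\tau$. For MC, the losses have 2-Lipschitz derivatives, so unbiasedness gives $\mathbb ER(\tilde L)\le R(X)+\tau^2$. Finally, $R(\hat L)\le R(\tilde L)$. ∎

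## B Proof of Theorem 4: Rank-Preserving Master Theorem

Let $U$ range over all $m\times r$ matrices whose rows $u_i$ have norm at most $1$, and set $f_U(j)=\min_{\|v\|\le\Gamma}R_j(Uv)$. By Lem. 1,
$$\mathbb ER(\hat L)-R_{\rm blk}\le\mathbb E\sup_U\Big(\operatorname*{avg}_{j\in[n]}f_U(j)-\operatorname*{avg}_{j\in S}f_U(j)\Big).\tag{3}$$
For RMF, subtract $\ell_{ij}(0)$ from each loss. This changes neither side of (3). With $q_j=|\Omega_j|/m$, we then have $|f_U(j)|\le\Gamma q_j/p$ in both settings.

For a list $I$ of $d$ independent uniform rows, define
$$f_U^I(j)=\frac1p\min_{\|v\|\le\Gamma}\operatorname*{avg}_{i\in I}\mathbf 1[i\in\Omega_j]\,\ell_{ij}(\langle u_i,v\rangle).$$

**Lemma 7 (Row Sampling).** *For fixed $U$ and $j$,*
$$\mathbb E_I\big(f_U^I(j)-f_U(j)\big)^2\lesssim\frac{r\log^3(2rd)}d\cdot\frac{q_j}{p^2}.$$

*Proof.* Let $F_I(v)$ be the average in the definition of $f_U^I(j)$, let $F=\mathbb E_IF_I$, and let $q=q_j$. For RMF, symmetrization and contraction give $\mathbb E\sup_v|F_I-F|^2\lesssim\Gamma^2q/d$, which suffices.

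For MC we use the chaining argument of [22]. Note that $F(0)\le q$. Let
$$\mathcal V=\{v:\|v\|\le\Gamma,\ F(v)\le2q\},\qquad W=\sup_{\mathcal V}|F_I-F|.$$
Each loss is the square of a 1-Lipschitz function. Given $I$, the symmetrized process on $\mathcal V$ is therefore subgaussian for the metric
$$2\sqrt{(2q+W)/d}\;\max_{i\in I}|\langle u_i,v-v'\rangle|.$$
In the seminorm $\max_{i\in I}|\langle u_i,\cdot\rangle|$, the dual Sudakov and volume bounds give the ball of radius $\Gamma$ a $\zeta$-net of logarithmic size
$$\lesssim\min\{\Gamma^2\zeta^{-2}\log(2d),\ r\log(1+2\Gamma/\zeta)\}.$$
Use the first bound for $\zeta\ge1$ and the second for $\zeta<1$. The entropy integral is then $\lesssim\sqrt r\log^{3/2}(2rd)$. At $v=0$ the process has second moment at most $q/d$. Dudley's bound yields
$$\mathbb EW^2\le a^2(q+\mathbb EW),\qquad a^2=C(r/d)\log^3(2rd),$$
and so $\mathbb EW^2\lesssim a^2q+a^4$.

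We claim that $|\min F_I-\min F|\le2W$, where both minima are over the ball. A minimizer $v^*$ of $F$ lies in $\mathcal V$, so $\min F_I\le\min F+W$. The reverse bound is immediate if a minimizer $\hat v$ of $F_I$ lies in $\mathcal V$. Otherwise, some $v'$ between $v^*$ and $\hat v$ has $F(v')=2q$. Convexity gives
$$2q-W\le F_I(v')\le F_I(v^*)\le q+W,$$
so $\min F-\min F_I\le q\le2W$.

This proves the lemma when $q\ge a^2$. When $q<a^2$, both minima lie between $0$ and $\max(F(0),F_I(0))$. The second moment of this maximum is $\lesssim q^2+q/d\lesssim a^2q$. ∎

Now fix $S$, and let $\|\cdot\|_S$ denote the root mean square over $S$. Put
$$\sigma^2=\frac{\Gamma^2}p\max\Big(1,\operatorname*{avg}_{j\in S}\frac{q_j}p\Big),\qquad\Lambda=\log(2rl/p).$$
Then $\|f_U\|_S\le\sigma$ and $\mathbb E\sigma^2\le4r/p$.

Let $\sigma/\sqrt l\le\zeta\le\sigma$, and consider any finite $\zeta$-separated family of functions $f_U$. Take $d=\lceil C\Lambda^3\sigma^2/\zeta^2\rceil$. By Lem. 7 and Markov's inequality, each member satisfies $\|f_U^I-f_U\|_S\le\zeta/4$ with probability at least $1/2$. Hence one list $I$ works for half the family, and the corresponding functions $f_U^I$ are $\zeta/2$-separated.

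For this $I$, the function $f_U^I$ depends on at most $d$ rows of $U$. Moving each row by $\xi$ changes its values by at most $C\Gamma^2\xi/p$. Covering the $d$ unit balls shows that the logarithm of the size of the family is
$$\lesssim rd\Lambda\lesssim r\Lambda^4\sigma^2/\zeta^2 .$$
Dudley's bound, truncated at $\sigma/\sqrt l$, now bounds the Rademacher average on $S$ by $C\sigma\Lambda^3\sqrt{r/l}$. Symmetrizing (3) and averaging over $S$ completes the proof. ∎

## C Proof of Proposition 5: Necessity of Linear Blocks

List columns with multiplicities so that a uniform column has independent entries $\xi_i$. Each entry is $+1$ or $-1$ with probability $p/2$, and is otherwise omitted from $\Omega$, in which case we write $\xi_i=0$.

The base algorithm splits its block into $r$ equal groups of columns. In each row and group it predicts the majority sign. The output is a sign matrix of rank at most $r$.

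Let $Y$ be a sum of $l/r$ independent entries, and let $\nu=pl/r\ge1$. Then $\mathbb EY^2=\nu$ and $\mathbb EY^4\le4\nu^2$. Hölder's inequality gives $\mathbb E|Y|\ge\sqrt\nu/2$, so
$$R_{\rm blk}=1-\mathbb E|Y|/\nu\le1-\tfrac12\sqrt{r/(pl)}.$$

Let $\bar x$ denote $x$ clipped to $[-1,1]$. For $y=\pm1$ we have $|x-y|\ge1-y\bar x$. The clipped vectors of a $k$-dimensional subspace form a class of pseudodimension at most $k$, so $\mathbb E\sup_x\sum_i\xi_i\bar x_i\lesssim\sqrt{km}$. Every rank-$k$ matrix therefore has risk at least $1-Cp^{-1}\sqrt{k/m}$. Taking $m$ large proves the claim. ∎

## D Proof of Theorem 6: Necessity of Quadratic Blocks

We take $p=1$ until Sec. D.6. The instance has two kinds of columns. *Anchors* force a good subspace to lie near a fixed $r$-dimensional subspace $U_0$. *Tests* reward a small tilt of $U_0$ that stores sign vectors, and each test decodes one bit from the tilt.

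### D.1 The Code

Let $\nu$ be a large integer. Let $\mathbb F$ be a field of characteristic two whose order $Q$ satisfies $(2\nu)^{2/\eta}\le Q<2(2\nu)^{2/\eta}$. Set
$$\mathbb A=\mathbb F^\nu,\quad N=Q^\nu,\quad J=\log_2N,\quad T=Q-1,\quad D=10(J+T),$$
$$\mu=D^{-9},\qquad\theta=D^{-28},\qquad\epsilon=D^{-70}.$$
Since $D\le(\log N)^{O(1/\eta)}$, it suffices to prove the theorem for this $\epsilon$. Inner products and norms of functions on $\mathbb A$ are normalized averages.

A *codeword* is a function $w(x)=(-1)^{\operatorname{Tr}P(x)}$. Here $P$ is a polynomial on $\mathbb A$ of total degree at most $Q-2$, and $\operatorname{Tr}$ is the trace to $\mathbb F_2$. Since $\sum_{\lambda\in\mathbb F}P(i+\lambda x)=0$,
$$w(i)=\prod_{\lambda\ne0}w(i+\lambda x)\qquad\text{for all }i,x\in\mathbb A.\tag{4}$$
A uniform codeword has pairwise independent uniform signs. By interpolation, its signs are jointly independent on a grid $\mathcal I\subset\mathbb A$ of side $\lfloor(Q-2)/\nu\rfloor+1$. This grid has $|\mathcal I|\ge(Q/2\nu)^\nu\ge N^{1-\eta/2}$.

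Fix an $\mathbb F_2$-basis $e_1,\dots,e_J$ of $\mathbb A$. List the nonzero elements of $\mathbb F$ as $\lambda_1=1,\lambda_2,\dots,\lambda_T$. Let $h_1,\dots,h_N$ be the characters of $\mathbb A$, which are orthonormal and take values $\pm1$.

### D.2 The Rows

A coefficient vector $v$ consists of the following real functions on $\mathbb A$:

- *wire layers* $z^0,\dots,z^{J+T-1}$;
- *slack layers* $y^{t,\alpha,\beta}$, for $1\le t<T$ and $\alpha,\beta\in\{\pm1\}$.

Its dimension is $r=(J+5T-4)N\le DN$. We define a linear map $G$ from coefficient vectors to columns. Its rows come in at most $D$ groups, each indexed by $x\in\mathbb A$ and assigned a weight.

| Group | Value of $Gv$ at $x$ | Weight |
|---|---|---|
| Input | $z^0(x)$ | $1$ |
| One group for each other wire or slack layer | the value of that layer at $x$ | $\mu$ |
| Copy $(d,e,\gamma)$, for $1\le d\le J$, $e\in\{0,e_d\}$, $\gamma=\pm1$ | $\frac12\big(z^d(x)-\gamma z^{d-1}(x+e)\big)$ | $\mu$ |
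| Product $(t,\alpha,\beta)$ | $\frac15\big(\alpha z^{J+t-1}(x)+\beta z^J(\lambda_{t+1}x)+z^{J+t}(x)+2y^{t,\alpha,\beta}(x)\big)$ | $\mu$ |
| Label | $z^{J+T-1}(x)$ | $\theta D^{-3}$ |
| Reward | $0$ | $1$ |

We call the first two kinds of rows *variable rows*, and the next two *gate rows*. Let $U_0$ be the range of $G$, which has dimension $r$.

Inner products and losses of columns are weighted sums of their averages over the groups. The total weight $W$ lies in $[2,3]$. We realize the weights by repeating rows, so the risk of a column is its weighted loss divided by $W$. Averaging over the repetitions of a row increases neither the loss nor the rank. We may therefore restrict attention to subspaces that are constant on repetitions.

### D.3 The Columns

An **anchor** is a fully revealed vector $Gv$. The coordinates of $v$ are independent uniform signs, multiplied by $\sqrt\mu$ in the input layer.

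A **test** is specified by a *question* $(q,i)\in[N]\times\mathcal I$, a *label* $\sigma=\pm1$, and a *key* $\kappa^d(x)=\pm1$ for each wire. The question is uniform. The input keys equal $1$, and all other keys are independent uniform signs. Write $i=\sum_di_de_d$ with $i_d\in\{0,1\}$. The test reveals these entries:

- For each copy gate $(d,x)$, it reveals the value $0$ in row $x$ of group $(d,i_de_d,\gamma)$, where $\gamma=\kappa^d(x)\kappa^{d-1}(x+i_de_d)$.
- For each product gate $(t,x)$ and all $\alpha,\beta$, it reveals the value $\alpha\beta\gamma/5$ in row $x$ of group $(t,\alpha,\beta)$. Here $\gamma$ is the product of the keys of the gate's three wires.
- It reveals $\sigma\kappa^{J+T-1}$ on the label group and $h_q$ on the reward group.

Every other entry of a test has the interval $[-1,1]$.

For any sign vector $w$ on $\mathbb A$, define $w^0=w$ and
$$w^d(x)=w^{d-1}(x+i_de_d)\quad(d\le J),\qquad w^{J+t}(x)=w^{J+t-1}(x)\,w^J(\lambda_{t+1}x).$$
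We call $\mathring z^d=\kappa^dw^d$ the *evaluation* of $w$.

The evaluation fits every revealed gate row exactly, for suitable slacks in $\{\pm1\}$. This is immediate for copy rows. For product rows, three signs with product $\pi$ have sum $3\pi$ or $-\pi$, and either sum differs from $\pi$ by $\pm2$. If $w$ is a codeword and $\sigma=w(i)$, then (4) shows that the evaluation also fits the label rows.

The matrix lists anchors and tests with the probabilities above, in the overall ratio $1:\mu\theta$. The risk of a fit is then $\pi_0\Phi/W$, where
$$\pi_0=\frac{\mu\theta}{1+\mu\theta},\qquad\Phi=\mathbb E[\text{test loss}]+\frac{\mathbb E[\text{anchor loss}]}{\mu\theta}.$$
Define $R_0=\pi_0(1-\theta+3\theta^2)/W$.

### D.4 A Subspace That Stores the Labels

**Lemma 8.** *Let $w_1,\dots,w_N$ be independent uniform codewords, and give question $(q,i)$ the label $w_q(i)$. There is a fit of rank at most $r$, with entries in $[-1,1]$, whose expected risk is at most $R_0$.*

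*Proof.* Use the vectors
$$Gv+\theta\sum_{q'}\langle w_{q'},z^0\rangle h_{q'},\tag{5}$$
where the sum is placed on the reward group. They form an $r$-dimensional subspace.

For an anchor, use its own $v$. The expected loss is $\mu\theta^2$. For a test, use the evaluation of $w_q$. Only the reward group then contributes. Since $\mathbb E\langle w_{q'},w_q\rangle^2=1/N$ for $q'\ne q$, the expected loss is at most $1-2\theta+2\theta^2$. Thus $\mathbb E\Phi\le1-\theta+2\theta^2$.

Only reward entries can leave $[-1,1]$. Condition on $z^0$, and omit the term $q'=q$ in the case of a test. At each reward row, the sum in (5) then has independent centered terms bounded by $1$, with total variance at most $1$. By Bernstein's inequality, the column leaves $[-1,1]$ with probability at most $2Ne^{-c/\theta}$. Replace such columns by zero, which has risk at most $1$. The added risk is less than $\pi_0\theta^2/W$. ∎

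### D.5 No Subspace Answers Both Ways

**Lemma 9.** *Suppose that labels are uniform and independent of questions and keys. Every fit with columns in a subspace $U$ of dimension at most $(1+\epsilon)r$ has*
$$\Phi\ge1-\theta+\tfrac12\theta D^{-3}.$$
*In particular, its risk is at least $R_0+2\epsilon$.*

*Proof.* The last claim follows from the first because $\pi_0\theta D^{-3}\ge D^{-68}/2$.

We may assume that each column is fitted optimally in $U$ and that $\Phi\le1-\theta/2$. Let $u\in U$ be the fit to a random test. Its loss is at most that of the zero vector, hence at most $3$. So $u$ is within $\sqrt3$ of a vector with entries in $[-1,1]$, and $\|u\|\le4$.

**Step 1: $U$ is close to $U_0$.** Let $P_0=P_{U_0}$ and
$$H=\frac1N\|P_U(I-P_0)\|_F^2.$$
Consider the linear map from the signs of an anchor to the anchor itself. Because of the variable rows, all its squared singular values are at least $\mu/N$. The anchor covariance therefore dominates $(\mu/N)P_0$, and
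$$\mathbb E[\text{anchor loss}]\ge\frac\mu N\big(r-\operatorname{tr}P_UP_0\big)\ge\mu(H-\epsilon D).\tag{6}$$
The vectors $h_q$, placed on the reward group, are orthonormal and orthogonal to $U_0$. Hence $\mathbb E\|P_Uh_q\|^2\le H$. The expected loss on the reward group is at least $1-2\mathbb E\langle u,P_Uh_q\rangle\ge1-8\sqrt H$. It follows that
$$\Phi\ge1-8\sqrt H+(H-\epsilon D)/\theta .$$
Our assumption on $\Phi$ now gives
$$H\le64\theta^2,\qquad\mathbb E[\text{test loss outside the reward group}]\le64\theta.\tag{7}$$

**Step 2: the reward selects a sign vector.** Let $\Delta$ be the restriction of $P_U$ to vectors supported on the reward group. Let $\Pi$ project onto its right singular vectors with singular value above $D^{-7}$. Then
$$\mathbb E\|\Pi h_q\|^2=\operatorname{rank}(\Pi)/N\le HD^{14}\lesssim\theta D^{-14}.$$
Put $g_q=\Delta(I-\Pi)h_q$, and let $\theta\omega_q$ be the restriction of $g_q$ to the input group. Then
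$$\theta^2\,\mathbb E\|\omega_q\|^2\le\mathbb E\|g_q\|^2\le H.\tag{8}$$
Applying $I-\Pi$ to the error on the reward group shows that the loss there is at least $1-\|\Pi h_q\|^2-2\langle u,g_q\rangle$.

Let $v$ be the coefficient vector read from the variable rows of $u$. Let $z^0$ be its input layer, and let $\bar z$ be $z^0$ clipped to $[-1,1]$. We split $\mathbb E\langle u,g_q\rangle$ into three parts.

- The reward part of $g_q$ is $\Delta^*g_q$, whose norm is at most $D^{-7}\|g_q\|$. It contributes $O(\theta D^{-7})$.
- The groups other than input and reward have total weight at most $D^{-8}$. By (7), the expected squared norm of $u$ on them is $O(D^{-8})$. They contribute $O(\theta D^{-4})$.
- By (7), $\mathbb E\|z^0-\bar z\|^2\le64\theta$. The input group contributes $\theta\,\mathbb E\langle\bar z,\omega_q\rangle+O(\theta^{3/2})$.

Let $\Lambda$ be the expected mean squared error on the label group, without its weight. Combining these estimates with (6) and (8) gives
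$$\Phi\ge1-\theta+\theta\big(\delta^2+D^{-3}\Lambda-CD^{-4}\big),\qquad\delta^2=\mathbb E\big[1+\|\omega_q\|^2-2\langle\bar z,\omega_q\rangle\big].\tag{9}$$

Define $w_q=\operatorname{sign}(\omega_q)$, with $\operatorname{sign}(0)=1$. This vector depends only on $U$ and $q$, and it need not be a codeword. Coordinatewise,
$$1+\omega^2-2\bar z\omega=(\omega-w)^2+2|\omega|(1-w\bar z).$$
Both terms on the right are nonnegative. Their sum is at least $(1-w\bar z)/8$, as one sees by treating $|\omega|\ge1/2$ and $|\omega|<1/2$ separately. Therefore
$$\mathbb E\|w_q-\omega_q\|^2\le\delta^2,\qquad\mathbb E\big[1-\langle w_q,z^0\rangle\big]\le8\delta^2+8\sqrt\theta.\tag{10}$$

**Step 3: the gates propagate this sign vector.** Let $\mathring z$ be the evaluation of $w_q$. If a wire has value $c$ in $v$ and $\mathring c$ in $\mathring z$, define its *deficit* as $\operatorname{def}(c)=1-\mathring cc$.

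For a copy gate with input $a$ and output $c$, the revealed row satisfies
$$\operatorname{def}(c)-\operatorname{def}(a)=-2\mathring c\,(Gv)_{\rm row}.$$
For a product gate with inputs $a,b$ and output $c$, select the row with $(\alpha,\beta)=(-\mathring a\mathring c,-\mathring b\mathring c)$. Its revealed value is $M_{\rm row}=\mathring c/5$. If $y$ is its slack, then
$$\operatorname{def}(c)-\operatorname{def}(a)-\operatorname{def}(b)=-5\mathring c\,\big((Gv)_{\rm row}-M_{\rm row}\big)+2(\mathring cy-1).$$

Let $\rho=u-Gv$, and substitute $Gv=u-\rho$ in these identities. Average them over $x$, noting that $x\mapsto x+e$ and $x\mapsto\lambda_tx$ permute $\mathbb A$. Add the copy identities with multiplier $T$ and the product identities with multiplier $1$. The intermediate deficits cancel. For the label deficit
$$E=1-\langle\mathring z^{J+T-1},u_{\rm label}\rangle$$
we obtain
$$E\le T\big(1-\langle w_q,z^0\rangle\big)+V+\frac1N\sum_{\rm rows}\psi_{\rm row}\rho_{\rm row}.\tag{11}$$
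Here $\psi$ equals $2T\mathring c$ on the revealed row of a copy gate, $5\mathring c$ on the selected row of a product gate, and $-\mathring z^{J+T-1}(x)$ on label row $x$. It is zero elsewhere.

The term $V$ collects the errors $|u_{\rm row}-M_{\rm row}|$ on gate rows and the excesses $(|y|-1)_+$ of the slacks, with multipliers $O(T)$. By (7) and Cauchy–Schwarz,
$$\mathbb EV\lesssim T\sqrt{D\theta/\mu}\le D^{-8}.$$

**Step 4: the residual $\rho$ is nearly orthogonal to $\psi$.** Write $|\psi|^2=N^{-1}\sum\psi_{\rm row}^2$ for the unweighted norm. The map $u\mapsto\rho$ is linear and vanishes on $U_0$. So the last term of (11) equals $\langle u,\Xi\psi\rangle$ for a fixed linear map $\Xi$ with range in $U_0^\perp$. Since $u\in U$, this term is at most $4\|P_U\Xi\psi\|$.

Each gate group of $Gv$ is an absolutely convex combination of permuted layers of $v$. Together with the weights in Sec. D.2, this gives
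$$\|\Xi\psi\|\le2D^5|\psi|\ \text{ for $\psi$ supported on gate rows},\qquad\|\Xi\psi\|\le D^{16}|\psi|\ \text{ in general}.\tag{12}$$
Write $\psi=\psi'+\psi''$, where $\psi'$ is the part on the first copy layer.

*The later layers.* Given $(q,i)$, the values of $\mathring z$ outside the input layer are independent uniform signs. Each gate or label row contributes to $\psi''$ a vector that depends on at most three of these signs. Flipping those signs together preserves the selected row and negates the vector, so the vector has mean zero.

The contributions have disjoint supports and entries of size $O(D)$. Each shares a sign with $O(D)$ others. Hence $\mathbb E\,\psi''\psi''^\top\preceq CD^3I$ in standard coordinates. By (12),
$$\mathbb E\|P_U\Xi\psi''\|^2\lesssim D^3\,\|P_U(I-P_0)\|_F^2\,\frac{D^{32}}N=D^{35}H\lesssim D^{-21}.$$

*The first layer.* The input has no random keys, so this layer needs a different argument. We have $\psi'=Yw_q$, where the linear map $Y$ depends only on $i$ and the keys, and $|Yf|=2T\|f\|$ for all $f$. Split $w_q=\omega_q+(w_q-\omega_q)$.

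The linear map $h_q\mapsto\omega_q$ has norm at most $D^{-7}/\theta$, and the $h_q$ are orthonormal. Averaging over $q$, which is independent of $Y$, gives
$$\mathbb E\|P_U\Xi Y\omega_q\|^2\le H\,(2D^5)^2(2T)^2D^{-14}\theta^{-2}\lesssim D^{-2}.$$
On the four groups of the first copy layer, (7) gives $\mathbb E|\rho|^2\lesssim1+\theta/\mu\lesssim1$. By Cauchy–Schwarz and (10), the part $Y(w_q-\omega_q)$ contributes $O(D\delta)$ to the expectation of (11).

Altogether,
$$\mathbb EE\lesssim D\delta^2+D\delta+D^{-1}.\tag{13}$$

**Step 5: half the labels disagree.** At label row $x$, let $E_x=1-\mathring z^{J+T-1}(x)\,u_{\rm label}(x)$. Let $\chi_x$ indicate that the revealed value differs from $\mathring z^{J+T-1}(x)$. The squared error at this row is $(E_x-2\chi_x)^2$.

The evaluation does not depend on $\sigma$, so $\mathbb E\chi_x=1/2$. Jensen's inequality gives
$$\Lambda\ge(1-\mathbb EE)^2\ge1-2\mathbb EE.$$
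By (13), for large $D$,
$$\delta^2+D^{-3}\Lambda\ge D^{-3}+\tfrac12\delta^2-CD^{-2}\delta-CD^{-4}\ge D^{-3}-C'D^{-4}.$$
Substituting in (9) proves the lemma. ∎

### D.6 Completion of the Proof

For density $p$, stack $1/p$ copies of the rows. Each column chooses a uniform copy, and $\Omega_j$ consists of that copy's rows. A question now includes the choice of copy.

Lemma 9 applies to each copy separately. For Lem. 8, use independent codewords in each copy and stack the vectors (5) with a common $v$. The rank is still at most $r$. The probability of leaving $[-1,1]$ becomes $2Np^{-1}e^{-c/\theta}$, which is still negligible because $\log(1/p)\lesssim D^2$.

There are $N|\mathcal I|/p\ge N^{2-\eta/2}/p$ questions. Since $l\le(DN)^{2-\eta}/p$, the ratio of $l$ to the number of questions is at most $\epsilon$ for large $\nu$.

*Claim 1.* Use uniform labels. By Lem. 9, every matrix of rank at most $(1+\epsilon)r$ has risk at least $R_0+2\epsilon$.

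Given a block, the base algorithm draws uniform codewords, conditioned to agree with the label at the first occurrence of each question. A codeword has independent uniform signs on $\mathcal I$. The resulting codewords are therefore independent and uniform, and independent of the questions, keys and anchors. The algorithm uses the fit of Lem. 8, except that it outputs zero on repeated questions. The expected fraction of repeats is at most $\epsilon$. Hence $R_{\rm blk}\le R_0+\epsilon$.

*Claim 2.* Draw the instance as in Lem. 8, so that $\mathbb ER^*\le R_0$. The labels of the questions are independent uniform signs, and reading a column reveals at most one of them. Given everything the algorithm has read, its subspace is fixed and the unread labels remain uniform.

At most an $\epsilon$ fraction of the questions have been read, and the optimal risk of any column lies in $[0,1]$. By Lem. 9, the conditional expected risk is at least $R_0+\epsilon$. Some instance therefore has expected excess risk at least $\epsilon$. ∎
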